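# A SHORT PROOF OF THE OPTIMAL RATES FOR ESTIMATING THE NULL DENSITY AND PROPORTION OF NONNULL EFFECTS

Claude

*Autonomous unpublished manuscript*

Cai and Jin (2010) determined the minimax rates for estimating the null mean, the null variance and the proportion of nonnull effects in a Gaussian two-group model. In their setting the test statistics are independent, the proportion is at most $\varepsilon_0n^{-\beta}$ with $\varepsilon_0<1$ and $\beta<1/2$, and the nonnull means have a smooth density. A bounded fourth moment is used for the upper bounds.

We give a short, self-contained proof of these results, for every positive smoothness index. All three lower bounds come from one pair of laws, each a Gaussian convolved with a compound Poisson law. When the null is unknown, all three upper bounds come from one event on which the empirical characteristic function and its derivative are accurate.

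The original statements need two corrections, and we prove that both are necessary. The smoothness condition must hold uniformly over the parameter space. Also, if $\beta=0$ and $\varepsilon_0>1/2$, the original estimators can diverge, and we attain the rates by starting their frequency search away from zero. In all other cases we prove the original risk bounds for the original estimators.

**1. Introduction.** Large-scale multiple testing procedures are often tuned by two quantities that must be learned from the data: the null distribution of the test statistics and the fraction of hypotheses that are false. The fraction enters the adaptive procedure of Benjamini and Hochberg (2000), and both enter that of Sun and Cai (2007). Efron (2004) showed that the null seen in data can be far from the one predicted by theory.

A standard description of the test statistics is the two-group model

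$$X_j\stackrel{\text{i.i.d.}}{\sim}(1-\varepsilon)f^{\rm null}+\varepsilon f^{\rm alt}\equiv f,\qquad j=1,\ldots,n.\tag{1.1}$$

Here $f^{\rm null}$ is the $N(u_0,\sigma_0^2)$ density, and $f^{\rm alt}$ is a mixture of normal densities with variances at least $\sigma_0^2$. Jin and Cai (2007) and Jin (2008) estimated the parameters from the empirical characteristic function at high frequencies. Cai and Jin (2010), cited below as CJ, then found the optimal rates. Suppose that $\varepsilon\le\varepsilon_0n^{-\beta}$, where $\varepsilon_0\in(0,1)$ and $\beta\in[0,1/2)$, and that the nonnull means have smoothness $\alpha$. Under the moment and uniform smoothness conditions of Section 2, the minimax mean squared errors for $\varepsilon$, $u_0$ and $\sigma_0^2$ have the orders

$$n^{-2\beta}\log^{-\alpha}(n),\qquad n^{-2\beta}\log^{-(\alpha+1)}(n),\qquad n^{-2\beta}\log^{-(\alpha+2)}(n).\tag{1.2}$$

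The proof in CJ is long. Its lower bounds use three pairs of densities, and a $\chi^2$ calculation that needs sharp tail estimates for functions depending on $n$. Its upper bounds compare a random frequency with a deterministic one, and import several results from Jin and Cai (2007). We know of no other proof of (1.2). Later work has treated different parameter spaces. See Gugushvili, van Es and Spreij (2010) for the proportion under Sobolev smoothness, and Kotekal and Gao (2024), Diakonikolas et al. (2026) and Wang, Chai and Gao (2026) for the null parameters without smoothness.

In this paper we reprove the four theorems of CJ, with the two corrections described above. The only tools beyond calculus and elementary probability are Plancherel's formula and Bernstein's inequality. There are two simplifications.

First, a Gaussian variable plus a compound Poisson sum follows the model (1.1), with the null group being the event that the sum is empty. The logarithm of its characteristic function is linear in the mean, the variance and the jump intensity. One fixed perturbation, suitably dilated, therefore moves all three parameters by the right amounts.

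Second, the error of the estimators obeys an algebraic identity at every frequency. We apply it at the random frequency itself, so that only the order of magnitude of that frequency is needed.

Several ingredients are borrowed. The estimators, the matching of characteristic functions at low frequencies, and the crude bound (5.9) are due to Jin and Cai (2007) and CJ. Matching the exponents of two infinitely divisible laws is a known technique for Lévy processes. The closest argument is that of Jacod and Reiß (2014), from whom we also take the total variation bound (5.4). Belomestny and Trabs (2018) perturb a polynomially decaying jump density by a dilated kernel, as we do. Belomestny and Reiß (2006) obtain logarithmic rates for volatility, drift and intensity from option prices. Our contribution is to bring this technique into the class of CJ, with a single pair and for all $\alpha>0$, and to give the direct analysis of the estimators.

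Section 2 treats the null parameters and Section 3 the proportion. Section 4 explains the two corrections. The theorems are proved in Section 5, and two lemmas and the counterexamples in the Appendix. Theorems carry the same numbers as in CJ.

**2. Estimating the null parameters: Minimax rates.** Let $\phi$ be the $N(0,1)$ density and $M_q$ its $q$th absolute moment. For an integrable function $g$, write $\hat g(t)=\int e^{itx}g(x)\,dx$.

DEFINITION 2.1. Following CJ, a density $f$ is *eligible* if

$$f(x)=\frac{1-\varepsilon}{\sigma_0}\phi\Big(\frac{x-u_0}{\sigma_0}\Big)+\varepsilon\iint\frac1\sigma\phi\Big(\frac{x-u}{\sigma}\Big)h(u|\sigma)\,du\,dH(\sigma),\tag{2.1}$$

where $H$ is a distribution on $[\sigma_0,\infty)$ and each $h(\cdot|\sigma)$ is a probability density.

Fix $\alpha,q,a,A,B>0$, $t_0\ge0$, $\varepsilon_0\in(0,1)$ and $\beta\in[0,1/2)$. Put $\tilde h(t|\sigma)=\int e^{it(u-u_0)}h(u|\sigma)\,du$. The parameter space $\mathcal F_0$ consists of the eligible densities with

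$$\sigma_0\ge a,\qquad\int|x|^qf(x)\,dx\le A^q,\qquad\varepsilon\le\eta_n\equiv\varepsilon_0n^{-\beta},\tag{2.2}$$

and

$$|\tilde h(t|\sigma)|\le Bt^{-\alpha},\qquad|\tilde h'(t|\sigma)|\le Bt^{-\alpha-1}\qquad\text{for all }t>t_0,\ \sigma\ge\sigma_0.\tag{2.3}$$

CJ print (2.3) with $B=A$ and with a limit superior as $t\to\infty$. Taken separately for each $f$, that condition is too weak for their upper bounds (Proposition 4.1). Taken uniformly over the class, it implies (2.3) with $B=A+1$ and some $t_0$. In their Section 2.1 they use the bound for all $t$, which is the case $B=A$, $t_0=0$. Since our $B$ and $t_0$ are arbitrary, both uniform readings are covered. Our lower bounds also hold for the class as printed, because it contains $\mathcal F_0$ with $B=A$.

Let $R_n^\sigma$ and $R_n^u$ be the minimax mean squared errors over $\mathcal F_0$ for $\sigma_0^2$ and $u_0$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "large $n$", depend only on the fixed parameters and on the tuning parameter $\gamma$ below.

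2.1. *The lower bound.* Let $\nu\ge0$ be an integrable function with $\lambda=\int\nu>0$. Consider

$$X=u+\sigma Z+S,\qquad S=J_1+\cdots+J_N,\tag{2.4}$$

where $Z\sim N(0,1)$, $N\sim\text{Poisson}(\lambda)$ and the $J_l$, with density $\nu/\lambda$, are all independent. We have $S=0$ when $N=0$, and $S$ has a density given $N\ge1$. Hence the density $f$ of $X$ is eligible, with null parameters $(u,\sigma^2)$ and with $H$ the point mass at $\sigma$. Moreover,

$$\varepsilon=1-e^{-\lambda},\qquad\tilde h(t)=\frac{e^{\hat\nu(t)}-1}{e^\lambda-1},\qquad\hat f(t)=\exp\{iut-\sigma^2t^2/2+\hat\nu(t)-\lambda\}.\tag{2.5}$$

Suppose we alter $\nu$ so that, on $[-\tau,\tau]$, its transform increases by

$$\delta\Big(1+\frac{it}{\tau}-\frac{t^2}{2\tau^2}\Big).$$

Then $\lambda$ increases by $\delta$. If we also lower $u$ by $\delta/\tau$ and $\sigma^2$ by $\delta/\tau^2$, then $\hat f$ is unchanged on $[-\tau,\tau]$. The smoothness condition permits $\delta\asymp\eta_n\tau^{-\alpha}$, and the Gaussian factor hides the change once $\tau$ is a large multiple of $\sqrt{\log n}$. This gives the three rates in (1.2) together. The details are in Section 5.1.

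THEOREM 2.1. *Fix $\alpha,q,a,B>0$, $t_0\ge0$, $\varepsilon_0\in(0,1)$, $\beta\in[0,1/2)$ and $A>aM_q^{1/q}$. For large $n$,*

$$R_n^\sigma\ge cn^{-2\beta}\log^{-(\alpha+2)}(n),\qquad R_n^u\ge cn^{-2\beta}\log^{-(\alpha+1)}(n).$$

CJ assume the stronger conditions $\alpha>2$ and $A>\sqrt{a^2+1}\,M_q^{1/q}$.

2.2. *Estimators attaining the lower bound.* Let $\varphi=\hat f$ and $\varphi_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$. Given $\gamma\in(0,1/2)$ and a starting frequency $t_*\ge0$, set

$$\hat t=\min\{t\ge t_*:|\varphi_n(t)|=n^{-\gamma}\}.$$

Define the real numbers $\hat u_0$ and $\hat\sigma_0^2$ by

$$\frac{\varphi_n'(\hat t)}{\varphi_n(\hat t)}=i\hat u_0-\hat\sigma_0^2\,\hat t,\tag{2.6}$$

and let both be zero if $\hat t$ does not exist. For $t_*=0$ these are the estimators of CJ, since

$$\operatorname{Re}(\varphi_n'/\varphi_n)=|\varphi_n|'/|\varphi_n|,\qquad\operatorname{Im}(\varphi_n'/\varphi_n)=\operatorname{Im}(\bar\varphi_n\varphi_n')/|\varphi_n|^2.$$

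DEFINITION 2.2. The choice $t_*=(\log n)^{1/4}$ is always called *admissible*. The choice $t_*=0$ is called admissible if $\beta>0$ or $\varepsilon_0\le1/2$.

THEOREM 2.2. *Fix the parameters as in Theorem 2.1, with $q\ge4$. Let $\gamma\in(0,1/2)$ and let $t_*$ be admissible. For all $n\ge2$,*

$$\sup_{\mathcal F_0}E[\hat\sigma_0^2-\sigma_0^2]^2\le C\big(n^{-2\beta}\log^{-(\alpha+2)}(n)+\log(n)\,n^{2\gamma-1}\big)$$

*and*

$$\sup_{\mathcal F_0}E[\hat u_0-u_0]^2\le C\big(n^{-2\beta}\log^{-(\alpha+1)}(n)+\log^2(n)\,n^{2\gamma-1}\big).$$

When $\gamma<1/2-\beta$ the first terms dominate, so the bounds of Theorem 2.1 are sharp for $q\ge4$.

**3. Estimating the proportion.** The rate for $\varepsilon$ is the same whether or not the null parameters are given. We state the two cases in turn.

3.1. *Known null parameters.* Let $\tilde{\mathcal F}$ consist of the members of $\mathcal F_0$, taken with $a=1$, that have $u_0=0$ and $\sigma_0=1$. Let $R_n^{\varepsilon,a}$ be the minimax mean squared error for $\varepsilon$ over $\tilde{\mathcal F}$. The estimator of CJ is

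$$\hat\varepsilon_n=1-n^\gamma\operatorname{Re}\varphi_n\big(\sqrt{2\gamma\log n}\big).$$

THEOREM 3.1. *Fix the parameters as in Theorem 2.1, with $a=1$, and let $\gamma\in(0,1/2)$. For large $n$,*

$$R_n^{\varepsilon,a}\ge cn^{-2\beta}\log^{-\alpha}(n),\qquad\sup_{\tilde{\mathcal F}}E[\hat\varepsilon_n-\varepsilon]^2\le C\big(n^{-2\beta}\log^{-\alpha}(n)+n^{2\gamma-1}\big).$$

The upper bound uses neither the moment condition nor the second inequality in (2.3).

3.2. *Unknown null parameters.* Let $R_n^{\varepsilon,b}$ be the minimax mean squared error for $\varepsilon$ over $\mathcal F_0$. The plug-in estimator of CJ can be written as

$$\hat\varepsilon_n^*=1-n^\gamma\operatorname{Re}\big[e^{-i\hat u_0y}\varphi_n(y)\big],\qquad y=\sqrt{2\gamma\log n}/\hat\sigma_0.\tag{3.1}$$

We put $\hat\varepsilon_n^*=0$ if $\hat\sigma_0^2\le0$.

THEOREM 3.2. *Under the conditions of Theorem 2.2, for large $n$,*

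$$R_n^{\varepsilon,b}\ge cn^{-2\beta}\log^{-\alpha}(n),\qquad\sup_{\mathcal F_0}E[\hat\varepsilon_n^*-\varepsilon]^2\le C\big(n^{-2\beta}\log^{-\alpha}(n)+\log^3(n)\,n^{2\gamma-1}\big).$$

Both estimators are therefore rate optimal when $\gamma<1/2-\beta$. In Theorem 3.2, CJ require $q>4+2\gamma$, whereas $q\ge4$ suffices here.

**4. Discussion.** Our upper bounds depart from the printed statements of CJ in two places: (2.3) is uniform, and $t_*$ must be admissible. The following proposition, proved in the Appendix, shows that the printed statements are false without these changes.

PROPOSITION 4.1. (a) *Fix the parameters as in Theorem 2.1. Replace (2.3) by the requirement that, for each $f$ separately, the limits superior of $\sup_\sigma t^\alpha|\tilde h(t|\sigma)|$ and $\sup_\sigma t^{\alpha+1}|\tilde h'(t|\sigma)|$ as $t\to\infty$ are at most $A$. Then no estimator attains the corresponding rate in (1.2). The same holds for the proportion when the null is known.*

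(b) *Let $\beta=0$, $\varepsilon_0>1/2$, $\gamma\in(0,1/4)$ and $t_*=0$. If $A$ and $B$ are large enough, there is a fixed $f\in\mathcal F_0$ at which the mean squared errors of $\hat\sigma_0^2$ and $\hat\varepsilon_n^*$ are at least $cn^{2\gamma}$ for large $n$.*

Part (a) applies all the more if smoothness is omitted, as it is in display (3.3) of CJ. In part (b), the function $\varphi$ has a real zero, and the search for $\hat t$ stops just before it. Jin and Cai (2007) excluded such zeros by assuming $\varepsilon_0<1/2$, but CJ allow every $\varepsilon_0<1$. The rates (1.2) remain correct in this range, since $t_*=(\log n)^{1/4}$ eventually lies beyond all the zeros.

**5. Proof of the main results.** We prove Theorems 2.1 and 2.2 first. Theorems 3.1 and 3.2 then follow in a few lines.

5.1. *Proof of Theorem 2.1.* The construction has a switch $b\in\{0,1\}$. The value $b=0$ is needed only for Theorem 3.1.

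Let $\chi$ be a real, even, smooth function with compact support that equals 1 on $[-1,1]$. Define the Schwartz function $w$ by

$$\hat w(t)=\chi(t)[1+b(it-t^2/2)].$$

It is real because $\hat w(-t)=\overline{\hat w(t)}$. Fix an integer $m>1+q/2$, and take $K>0$ so large that both

$$g_1(x)=K(1+x^2)^{-m}\qquad\text{and}\qquad g_2=g_1+w$$

are nonnegative. These functions do not depend on $n$. For $k=1,2$, the functions $g_k(x)$ and $xg_k(x)$ and all their derivatives are integrable. Hence $\hat g_k$ and $\hat g_k'$ decay faster than any power, and $g_k$ has finite norm

$$\|g\|=\sup_{t>0}\{t^\alpha|\hat g(t)|+t^{\alpha+1}|\hat g'(t)|\}.$$

The dilation $(D_sg)(x)=s^{1-\alpha}g(sx)$ has transform $s^{-\alpha}\hat g(t/s)$, so it preserves this norm.

Let $s>0$ and $c_1>0$ be small constants, to be chosen in that order. Put

$$\tau=\sqrt{6\log n}/a,\qquad\rho=c_1\eta_n,\qquad\delta=\rho\tau^{-\alpha},$$

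and assume that $n$ is so large that $\tau\ge1$. Let $f_k$ be the density of (2.4) with parameters $(u_k,\sigma_k^2,\nu_k)$, where

$$\nu_k=\rho(D_sg_1+D_\tau g_k),\qquad(u_1,\sigma_1^2)=\Big(\frac{b\delta}\tau,\ a^2+\frac{b\delta}{\tau^2}\Big),\qquad(u_2,\sigma_2^2)=(0,a^2).\tag{5.1}$$

Write $\lambda_k$, $\varepsilon_k$ and $\tilde h_k$ for the associated quantities in (2.5). We show that (a) both densities lie in $\mathcal F_0$, and (b) they cannot be told apart from $n$ observations.

Consider (a). We have $\|\nu_k\|\le\rho(\|g_1\|+\|g_k\|)$ and $\lambda_k\ge\rho s^{-\alpha}\int g_1$. We can therefore fix $s$, independently of $n$ and $c_1$, so that

$$e\|\nu_k\|/\lambda_k\le B.\tag{5.2}$$

With $s$ fixed and $\tau\ge1$,

$$\int(1+|x|+|x|^q)\,\nu_k(x)\,dx\le C\rho,\tag{5.3}$$

where $C$ does not depend on $c_1$. For small $c_1$ this gives $\varepsilon_k\le\lambda_k\le\eta_n<1$. Since $|\hat\nu_k|\le\lambda_k<1$ and $e^{\lambda_k}-1\ge\lambda_k$, formula (2.5) yields

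$$|\tilde h_k|\le e|\hat\nu_k|/\lambda_k,\qquad|\tilde h_k'|\le e|\hat\nu_k'|/\lambda_k.$$

By (5.2), condition (2.3) holds for all $t>0$.

For the moment condition, note that $|S|^q\le N^q\sum_{l\le N}|J_l|^q$, and that $EN^{q+1}\le C\lambda_k$ because $\lambda_k<1$. Thus $E|S|^q\le C\rho$ by (5.3). Also, $u_k$ and $\sigma_k-a$ are $O(\rho)$. It follows that $E|X-aZ|^q\to0$ as $c_1\to0$, uniformly in $n$. Since $E|aZ|^q<A^q$, a small fixed $c_1$ gives $E|X|^q\le A^q$. This proves (a).

Consider (b). We have $\hat\nu_2(t)-\hat\nu_1(t)=\delta\hat w(t/\tau)$, and in particular $\lambda_2-\lambda_1=\delta$. By (2.5) and (5.1), $\hat f_1=\hat f_2$ on $[-\tau,\tau]$. By (2.5) and (5.3),

$$|\hat f_k(t)|+|\hat f_k'(t)|\le C(1+|t|)e^{-a^2t^2/2}\qquad\text{for all }t.$$

Let $d=f_1-f_2$. The Cauchy–Schwarz inequality and Plancherel's formula give

$$\begin{aligned}\Big(\int|d|\Big)^2&\le\pi\int(1+x^2)\,d(x)^2\,dx=\frac12\int\big(|\hat d|^2+|\hat d'|^2\big)\\&\le C\int_\tau^\infty(1+t)^2e^{-a^2t^2}\,dt\le Ce^{-a^2\tau^2/2}=Cn^{-3}.\end{aligned}\tag{5.4}$$

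The joint densities $p_k=f_k^{\otimes n}$ thus satisfy $\int|p_1-p_2|\le n\int|d|\to0$. So $\int\min(p_1,p_2)\ge1/2$ for large $n$, which is (b).

We finish with Le Cam's two-point argument. If a parameter takes the value $\theta_k$ at $f_k$, then every estimator $\hat\theta$ satisfies

$$\max_kE_k(\hat\theta-\theta_k)^2\ge\frac12\int\big[(\hat\theta-\theta_1)^2+(\hat\theta-\theta_2)^2\big]\min(p_1,p_2)\ge\frac{(\theta_1-\theta_2)^2}8.\tag{5.5}$$

Take $b=1$. Then $\sigma_1^2-\sigma_2^2=c_1\eta_n\tau^{-\alpha-2}$ and $u_1-u_2=c_1\eta_n\tau^{-\alpha-1}$, and the theorem follows. ∎

5.2. *Proof of Theorem 2.2.* By (2.1),

$$\varphi(t)=e^{iu_0t-\sigma_0^2t^2/2}\psi(t),\qquad\psi=1-\varepsilon+\varepsilon r,\qquad r(t)=\int e^{-(\sigma^2-\sigma_0^2)t^2/2}\,\tilde h(t|\sigma)\,dH(\sigma).$$

The function $r$ is a mixture of characteristic functions, so it is one itself, and $|\psi|\le1$. For $v\ge0$ and $t>0$ we have $vte^{-vt^2/2}\le1/t$. Differentiating under the integral and using (2.3) therefore gives

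$$|r(t)|\le Bt^{-\alpha},\qquad|r'(t)|\le2Bt^{-\alpha-1},\qquad t>t_0.\tag{5.6}$$

Moreover, $|u_0|+\sigma_0\le C$, because $(1-\varepsilon_0)(u_0^2+\sigma_0^2)\le EX_1^2\le A^2$. Write

$$T=\sqrt{\log n},\qquad\Delta_n=\eta_nT^{-\alpha}+T^3n^{\gamma-1/2},$$

and note that $\Delta_n\to0$. We use two lemmas, both proved in the Appendix.

LEMMA 5.1. *If $EX_1^4\le A^4$, there is an event $\Omega_n$ with $P(\Omega_n^c)\le C/n$ on which*

$$|\varphi_n(t)-\varphi(t)|\le CT/\sqrt n,\qquad|\varphi_n'(t)-\varphi'(t)|\le CT^2/\sqrt n,\qquad0\le t\le n.$$

LEMMA 5.2. *Under the conditions of Theorem 2.2, for large $n$, $|\psi(t)|\ge c$ for all $t\ge t_*$ and all $f\in\mathcal F_0$.*

Let $n$ be large, and work first on $\Omega_n$, where $|\varphi_n-\varphi|\le n^{-\gamma}/2$ on $[0,n]$. By Lemma 5.2,

$$ce^{-Ct^2}\le|\varphi(t)|\le e^{-a^2t^2/2},\qquad t\ge t_*.$$

Since $t_*^2\le T$, this gives $|\varphi_n(t_*)|>n^{-\gamma}>|\varphi_n(T/a)|$. So $\hat t$ exists and is at most $T/a$. In turn, $ce^{-C\hat t^2}\le|\varphi(\hat t)|\le2n^{-\gamma}$. Hence $cT\le\hat t\le T/a$.

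The logarithmic derivative $\ell=\varphi'/\varphi=iu_0-\sigma_0^2t+\varepsilon r'/\psi$ satisfies the identity

$$\frac{\varphi_n'}{\varphi_n}-\ell=\frac{(\varphi_n'-\varphi')-\ell\,(\varphi_n-\varphi)}{\varphi_n}.\tag{5.7}$$

At $\hat t$ we have $|\varphi_n|=n^{-\gamma}$. By (5.6) and Lemma 5.2, we also have $|\varepsilon r'/\psi|\le C\eta_nT^{-\alpha-1}$ and $|\ell|\le CT$ there. So (2.6), (5.7) and Lemma 5.1 give

$$\big|i(\hat u_0-u_0)-(\hat\sigma_0^2-\sigma_0^2)\hat t\big|\le C\big(\eta_nT^{-\alpha-1}+T^2n^{\gamma-1/2}\big)=C\Delta_n/T.$$

Taking imaginary and real parts,

$$|\hat u_0-u_0|\le C\Delta_n/T,\qquad|\hat\sigma_0^2-\sigma_0^2|\le C\Delta_n/T^2\qquad\text{on }\Omega_n.\tag{5.8}$$

The squares of these bounds are of the orders stated in the theorem.

It remains to treat $\Omega_n^c$. Let $V=n^{-1}\sum_jX_j^2$, so that $|\varphi_n'|\le\sqrt V$ everywhere. For any $n\ge2$, whenever $\hat t$ exists,

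$$1-2^{-\gamma}\le|1-\varphi_n(\hat t)|\le\hat t\sqrt V.$$

Hence (2.6) gives $|\hat u_0|\le n^\gamma\sqrt V$ and $|\hat\sigma_0^2|\le Cn^\gamma V$. For every sample, then,

$$|\hat u_0-u_0|+|\hat\sigma_0^2-\sigma_0^2|\le Cn^\gamma(1+V).\tag{5.9}$$

Since $\operatorname{Var}V\le A^4/n$,

$$E\big[(1+V)^21_{\Omega_n^c}\big]\le2(1+EV)^2P(\Omega_n^c)+2\operatorname{Var}V\le C/n.$$

Thus $\Omega_n^c$ contributes at most $Cn^{2\gamma-1}$ to each risk. This proves the theorem for large $n$. For the finitely many remaining $n$, (5.9) bounds both risks by a constant. ∎

5.3. *Proof of Theorems 3.1 and 3.2.* For the pair in Section 5.1, with either value of $b$,

$$\varepsilon_2-\varepsilon_1=e^{-\lambda_1}-e^{-\lambda_2}\ge\delta/e=c_1\eta_n\tau^{-\alpha}/e.$$

When $b=0$ and $a=1$, both densities belong to $\tilde{\mathcal F}$. So (5.5) gives both lower bounds.

For the upper bound in Theorem 3.1, $\hat\varepsilon_n$ has variance at most $n^{2\gamma-1}$ and bias $-\varepsilon\operatorname{Re}r(\sqrt{2\gamma\log n})$. The first inequality in (5.6) completes the proof.

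For the upper bound in Theorem 3.2, let $n$ be large and work on $\Omega_n$. By (5.8), $\hat\sigma_0^2>0$, and the frequency $y$ in (3.1) lies between $cT$ and $CT$. Since $n^\gamma=e^{\hat\sigma_0^2y^2/2}$,

$$n^\gamma e^{-i\hat u_0y}\varphi(y)=e^z\psi(y),\qquad z=(\hat\sigma_0^2-\sigma_0^2)y^2/2-i(\hat u_0-u_0)y.$$

By (5.8), $|z|\le C\Delta_n\to0$. Lemma 5.1 and (5.6) now give

$$|\hat\varepsilon_n^*-\varepsilon|\le n^\gamma|\varphi_n(y)-\varphi(y)|+|e^z-1|+\varepsilon|r(y)|\le C\Delta_n.$$

On $\Omega_n^c$ the error is at most $1+n^\gamma$. The risk is therefore at most $C(\Delta_n^2+n^{2\gamma-1})$, as claimed. ∎

## APPENDIX

**A.1. Proof of Lemma 5.1.** This is a standard truncation and grid argument. Related uniform bounds appear in Jin and Cai (2007) and Neumann and Reiß (2009). We use Bernstein's inequality in the following form [see Boucheron, Lugosi and Massart (2013), Chapter 2]. If $Y_1,\ldots,Y_n$ are i.i.d. and real, with $|Y_j|\le M$ and $EY_j^2\le v$, then their average $\bar Y$ satisfies

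$$P\big\{|\bar Y-EY_1|>\sqrt{2vx/n}+Mx/n\big\}\le2e^{-x},\qquad x>0.$$

For $k\in\{0,1\}$ and fixed $t$, let $Y_j=(iX_j)^ke^{itX_j}1_{\{|X_j|\le\sqrt n\}}$. Then

$$|Y_j|\le n^{k/2},\qquad E|Y_j|^2\le C,\qquad|EY_j-\varphi^{(k)}(t)|\le A^4/n.$$

Apply the inequality to the real and imaginary parts, with $x=4\log n$. It gives $|\bar Y-\varphi^{(k)}(t)|\le CT^{k+1}/\sqrt n$ outside an event of probability at most $4n^{-4}$.

Let $\Omega_n$ be the event that $\max_j|X_j|\le\sqrt n$ and that this bound holds for both $k$ at all $n^3+1$ multiples of $n^{-2}$ in $[0,n]$. Then

$$P(\Omega_n^c)\le A^4/n+8(n^3+1)n^{-4}\le C/n.$$

On $\Omega_n$ we have $\bar Y=\varphi_n^{(k)}(t)$, and $\varphi_n^{(k)}-\varphi^{(k)}$ is Lipschitz with constant $Cn$. Passing from the grid to all of $[0,n]$ adds at most $C/n$. ∎

**A.2. Proof of Lemma 5.2.** By (5.6), there is a constant $t_1$ such that $\operatorname{Re}\psi(t)\ge(1-\varepsilon_0)/2$ for $t\ge t_1$. This settles the case $t_*=(\log n)^{1/4}$.

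Now let $t_*=0$. If $\beta>0$ or $\varepsilon_0<1/2$, the bound $|\psi|\ge1-2\eta_n$ suffices for large $n$. There remains the boundary case $\varepsilon_0=1/2$. Let $W$ have characteristic function $r$, so that

$$\operatorname{Re}\psi(t)=1-2\varepsilon+2\varepsilon E\cos^2(tW/2).$$

For odd $k$ we have $|\cos kx|\le k|\cos x|$. Since $1-2\varepsilon\ge0$, it follows that $\operatorname{Re}\psi(kt)\le k^2\operatorname{Re}\psi(t)$. Fixing an odd $k\ge2At_1$ gives $\operatorname{Re}\psi(t)\ge1/(4k^2)$ for $t\ge1/(2A)$. For smaller $t$, we have $|\psi(t)|\ge|\varphi(t)|\ge1-tE|X_1|\ge1/2$. ∎

**A.3. Proof of Proposition 4.1.** For (a), carry out the construction of Section 5.1 with $\alpha/2$ in place of $\alpha$. For each $n$, the functions $\tilde h_k$ and $\tilde h_k'$ decay faster than any power, so both limits superior are zero. The pair therefore belongs to the modified class with index $\alpha$. By (5.5), the minimax risks are at least constant multiples of (1.2) with $\alpha/2$ in place of $\alpha$, and these are of larger order than (1.2).

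For (b), put $t_\circ=[2\log(\varepsilon_0/(1-\varepsilon_0))]^{1/2}$ and $\mu=\pi/t_\circ$. Take $u_0=0$, $\sigma_0=a$ and $\varepsilon=\varepsilon_0$. Let $H$ be the point mass at $a$, and let $h$ be the $N(\mu,1)$ density. Then $f\in\mathcal F_0$ for large $A$ and $B$, and

$$\varphi(t)=e^{-a^2t^2/2}\big(1-\varepsilon_0+\varepsilon_0e^{i\mu t-t^2/2}\big).$$

The only positive zero of $\varphi$ is $t_\circ$, and it is simple. So on $[0,t_\circ)$ we have $|\varphi(t)|\asymp t_\circ-t$ and $\ell(t)=(t-t_\circ)^{-1}+O(1)$.

On $\Omega_n$, for large $n$, we have $|\varphi_n(t_\circ)|<n^{-\gamma}$. Hence $\hat t<t_\circ$ and $t_\circ-\hat t\asymp n^{-\gamma}$. At $\hat t$, the right side of (5.7) is $O(T^2n^{2\gamma-1/2})=o(1)$. By (2.6), $\hat\sigma_0^2\asymp n^\gamma$ and $\hat u_0=O(1)$. Consequently $y\to0$ in (3.1), and $1-\hat\varepsilon_n^*\sim n^\gamma$. These estimates are uniform on $\Omega_n$, and $P(\Omega_n)\to1$, which proves (b). ∎
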